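\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\nn}[1]{\|#1\|_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title{Completing Radio Map Tensors with Single-Emitter Diffusion Models: The Price of Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Radio map estimation (RME) recovers a spatio-spectral power tensor from a few sensors. A diffusion model (DM) is much cheaper to train on single emitters than on their superpositions. However, the existing guarantees for such factor DMs presume an accurate posterior sampler, which no efficient algorithm is known to provide. This paper determines how well a radio map can be recovered with a feasible number of calls to a single-emitter DM. We give an algorithm for arbitrary priors that makes one call per sensor and emitter. For every set of emitter spectra, we prove that improving its worst-case error, beyond a factor that depends only on the number of emitters, takes exponentially many calls. The noise-induced error of each emitter is the geometric mean of its interference-free error and its linear separation error. Hence, for priors of entropy $H$, root-mean-square error $\epsilon$ takes order $H/\epsilon^2$ sensors if the spectra are linearly independent and order $H/\epsilon^4$ if they are not. Both exponents can be attained without knowing the spectra. Exact posterior sampling needs only $O(H/\epsilon^2)$ sensors in either case. It follows that no efficient black-box factor diffusion method approximates the posterior in general, even for two emitters on a fully observed grid with exponentially accurate scores.
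\end{abstract}

\section{Introduction}
Radio map estimation (RME) reconstructs received power over space and frequency from sparsely placed sensors \cite{romero}. In the standard narrowband model, each of $R$ emitters contributes the outer product of a spatial loss field (SLF) and a power spectral density (PSD). Since SLFs are hard to model by hand, a successful line of work learns a generative model of a \emph{single} SLF and reuses it for all emitters \cite{shrestha,timilsina}.

Xu, Shrestha and Fu \cite{xu} recently carried this idea over to diffusion models (DMs). Their \texttt{FactorDPS} algorithm applies diffusion posterior sampling \cite{chung} to the latent factors. In experiments, it needs less training than a DM of the aggregated map and copes better with changes in $R$. Building on \cite{jalal}, they also prove that a draw from the posterior has error $\epsilon$ once the number of sensors is of order $\epsilon^{-4}$ times the logarithm of a covering number.

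\medskip\noindent
{\bf Challenges.} Two basic questions remain.

First, the guarantee does not yet apply to an algorithm. It assumes that the sampler is close to the posterior in total variation (TV), and \cite[Remark~3]{xu} leaves this open. Other guarantees for factor priors require the global optimum of a nonconvex problem \cite{shrestha,timilsina} or are asymptotic in the number of iterations \cite{dig}. Polynomial-time posterior samplers are available for special priors, such as log-concave \cite{xun} or Bernoulli--Gaussian \cite{lee} ones.

Second, it is not known what factorization costs. The SLF prior determines the law of the map, so no information is lost by training on single emitters. Yet the score of a sum need not be efficiently computable from the scores of its terms. Known hardness results \cite{gupta,moitra} do not settle the matter, because they concern sampling and leave open that accurate recovery is easy.

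\medskip\noindent
{\bf Contributions.} We answer both questions for algorithms that access the prior through its denoiser.

\smallskip\noindent
$\blacktriangleright$~{\it Efficient Recovery for Arbitrary Priors}: We give a deterministic algorithm that uses $NR$ denoiser calls for $N$ sensors, and we bound its error by an explicit function of the PSDs (Theorem~\ref{thm:upper}). The prior enters only through an entropy $H$. The grid size does not appear, and no sampling assumption is made. Variants handle unknown PSDs (Theorem~\ref{thm:blind}).

\smallskip\noindent
$\blacktriangleright$~{\it The Price of Factorization}: Our main result is a matching lower bound for every PSD matrix (Theorem~\ref{thm:lower}). It is unconditional and holds against $e^{\Omega(H)}$ calls. With linearly dependent PSDs, for example in a single band, the best mean squared error available from a single-emitter DM is of order $\sqrt{H/N}$. An aggregated DM attains $H/N$. Thus the factor $\epsilon^{-4}$ in \cite{xu} is loose for posterior sampling but is the correct one for efficient factor methods. Moreover, no such method can meet the TV assumption of \cite{xu} for all priors (Corollary~\ref{cor:tv}).

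\medskip\noindent
{\bf Notation:} The $I\times J$ grid has $n=IJ$ cells, indexed by $[n]=\{1,\dots,n\}$. For $\bm A\in\mathbb R^{n\times k}$, $\bm A(i)\in\mathbb R^k$ is its $i$th row. We write $\ip{\bm A}{\bm B}=\frac1n\sum_i\bm A(i)^\top\bm B(i)$, with norm $\nn{\cdot}$ and closed balls $\mathbb B(\cdot,\cdot)$. The Euclidean norm is $\|\cdot\|$, and $\bm e_i$ is a standard basis vector. Logarithms are natural, and $\lesssim$ hides absolute constants.

\section{Background}
\subsection{Problem Statement}
After unfolding the two spatial modes, the radio map tensor is
\begin{equation}
\bm X=\sum_{r=1}^R\bm s_r\bm c_r^\top\in\mathbb R^{n\times K},
\end{equation}
with SLFs $\bm s_r\in[0,1]^n$ and PSD matrix $\bm C=[\bm c_1,\dots,\bm c_R]\in\mathbb R^{K\times R}$. Sensor $t\in[N]$ reports its cell $i_t$ and the fiber
\begin{equation}
\bm y_t=\bm X(i_t)+\bm w_t,\qquad \bm w_t\sim\mathcal N(\bm 0,\sigma^2\bm I_K),\quad\sigma>0.
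\end{equation}
The cells are uniform on $[n]$. Cells and noise vectors are independent of each other and of the SLFs. The error of an estimate is $\nn{\widehat{\bm X}-\bm X}^2$, which is $K$ times the square of the metric in \cite{xu}.

\subsection{Diffusion Model Preliminaries}
Let $p$ be the distribution on $[0,1]^n$ represented by the single-emitter DM. For $\bm\theta\in\mathbb R^n$ and $\gamma\ge0$, define the tilted law and its mean,
\begin{equation}\label{eq:tilt}
p^{\bm\theta,\gamma}(d\bm s)\propto e^{\bm\theta^\top\bm s-\gamma\|\bm s\|^2/2}\,p(d\bm s),\qquad
\bm D(\bm\theta,\gamma)=\E_{p^{\bm\theta,\gamma}}[\bm s].
\end{equation}
For $\gamma>0$, $\bm D(\bm\theta,\gamma)$ is the optimal Gaussian denoiser at input $\bm\theta/\gamma$ and noise variance $1/\gamma$. By Tweedie's formula it amounts to one score evaluation. The value $\bm D(\bm 0,0)$ is the prior mean, i.e., the denoiser at infinite noise.

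A \emph{$\xi$-accurate call} returns $\bm D(\bm\theta,\gamma)$ up to an error of at most $\xi$ in each entry. In our upper bounds the errors may be adversarial, as long as they do not depend on measurements that the algorithm has not yet read. Our algorithms clip each answer to $[0,1]^n$.

\begin{assumption}[Prior Mass]\label{as:mass}
For some $H\ge1$ and $\epsilon_0\ge0$, we have $\E\log\big(1/p(\mathbb B(\bm s_r,\epsilon_0))\big)\le H$ for all $r\in[R]$.
\end{assumption}
The SLFs may be deterministic, dependent, or drawn from a law other than $p$. Suppose that $\bm s_r\sim p$ and that the support of $p$ splits into at most $e^H$ sets of diameter at most $\epsilon_0$. Then the assumption holds, because the expectation is at most the entropy of this partition. In particular, it holds with $\epsilon_0=0$ if $p$ has at most $e^H$ support points. We write $\bar\epsilon=\epsilon_0+\xi$ and take $N\ge2H$ to be even.

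\section{Proposed Approach}
The following quantities govern both the algorithm and the lower bound:
\begin{equation}\label{eq:psi}
\tau=\sigma\sqrt{\frac HN},\quad
\bm G=\Big(\bm I_R+\frac{\bm C^\top\bm C}{\tau^2}\Big)^{-1},\quad
\rho_r=\sqrt{\bm G_{rr}},\quad
\Psi=\tau\sum_{r=1}^R\|\bm c_r\|\rho_r,\quad
\Lambda=\sum_{r=1}^R\|\bm c_r\|.
\end{equation}
The noise-induced error of an isolated emitter is of order $\tau^2$. The number $\|\bm c_r\|^2\rho_r^2$ is the error of the linear minimum mean squared error multiuser receiver \cite{verdu} for emitter $r$ at noise level $\tau$. The $r$th term of $\Psi$ is the geometric mean of these two errors.

\subsection{Proposed Algorithm: FactorTilt}
The algorithm maintains tilts $(\bm\theta,\gamma)$ and reads the sensors one at a time. Given a cell $i$, a residual $g$, an anchor $\bm z\in[0,1]^n$ and parameters $\eta,\lambda>0$, the basic update is
\begin{equation}\label{eq:update}
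\bm\theta\leftarrow\bm\theta-\eta g\,\bm e_i+\frac{\eta\lambda}{n}\bm z,\qquad
\gamma\leftarrow\gamma+\frac{\eta\lambda}{n}.
\end{equation}
It multiplies the tilted law by $\exp(-\eta g\,\bm s(i)-\frac{\eta\lambda}{2}\nn{\bm s-\bm z}^2)$ and renormalizes. As in reverse diffusion, each step lowers the noise level.

\smallskip\noindent
{\bf Subroutine} \texttt{Single}. The input is a list of scalar data $(i_t,y_t)_{t\le T}$ and a noise level $v$. Start from $(\bm 0,0)$. At step $t$, call the denoiser to get $\widehat{\bm m}_t$, and apply \eqref{eq:update} at cell $i_t$ with
\[
g=\widehat{\bm m}_t(i_t)-y_t,\qquad \bm z=\widehat{\bm m}_t,\qquad \eta=1/(3+12v^2),\qquad\lambda=1/2.
\]
Return the average of the $\widehat{\bm m}_t$.

\smallskip\noindent
{\bf Algorithm} \texttt{FactorTilt}.
\begin{enumerate}
\item \emph{Linear separation.} For each $r$, let $\bm h_r=\bm C\bm G\bm e_r/\tau^2$. Let $\bm z_r$ be the output of \texttt{Single} on $(i_t,\bm h_r^\top\bm y_t)_{t\le N/2}$ with $v=\sigma\|\bm h_r\|$.
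\item \emph{Joint refinement.} Give each emitter a new tilt $(\bm 0,0)$, and set
\[
a_r=\min\{1,\sqrt R\rho_r+\sqrt{H/N}\},\qquad
\eta_r^{-1}=\|\bm c_r\|\big(\Lambda+4\sigma a_r\sqrt{N/H}\big),\qquad
\lambda_r=6\eta_r\sigma^2\|\bm c_r\|^2.
\]
For each $t>N/2$, call the denoiser at the $R$ tilts to get $\widehat{\bm m}_{r,t}$, and form $\widehat{\bm X}_t=\sum_r\widehat{\bm m}_{r,t}\bm c_r^\top$. Update tilt $r$ at cell $i_t$ with $g=\bm c_r^\top(\widehat{\bm X}_t(i_t)-\bm y_t)$, anchor $\bm z_r$ and parameters $\eta_r,\lambda_r$.
\item Return the average $\widehat{\bm X}$ of the $\widehat{\bm X}_t$.
\end{enumerate}
After computing $\bm G$, the cost is $NR$ calls and $O(NR(n+K))$ arithmetic operations.

\subsection{Extensions}\label{sec:ext}
\subsubsection{Unknown PSDs and Unknown $R$}
Suppose we only know that the PSDs are nonnegative and that $\sum_r\bm c_r(k)\le P$ for all $k$. For each band $k$, keep one tilt and one gain $A_t\in[0,P]$, both starting at zero. Let $\eta^{-1}=P+4\sigma\sqrt{N/H}$. At step $t$, obtain $\widehat{\bm m}_t$ and set $g_t=A_t\widehat{\bm m}_t(i_t)-\bm y_t(k)$. Apply \eqref{eq:update} with $\bm z=\bm 0$ and $\lambda=6\eta\sigma^2$. Let $A_{t+1}$ be $A_t-\frac{P\eta}{2}g_t\widehat{\bm m}_t(i_t)$ clipped to $[0,P]$. The estimate of band $k$ is the average of the $A_t\widehat{\bm m}_t$.

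\subsubsection{Quantized Measurements and Building Maps}
Our upper bounds use only that the noise is conditionally sub-Gaussian. They therefore cover unbiased randomized rounding with step $\Delta$, with $\sigma^2+\Delta^2/4$ in place of $\sigma^2$. A building map is incorporated by taking $p$ to be the conditional prior.

\section{Recoverability and Its Computational Limits}
\subsection{Aggregated Model Case}
We start with a benchmark. The aggregated denoiser is defined by \eqref{eq:tilt} with the law of $\bm X$ in place of $p$.

\begin{proposition}\label{prop:agg}
Let the SLFs be independent draws from $p$ that satisfy Assumption~\ref{as:mass}. With $N$ exact calls to the aggregated denoiser, one can achieve
\[
\E\nn{\widehat{\bm X}-\bm X}^2\lesssim R\tau^2+\Lambda^2\big(RH/N+\epsilon_0^2\big).
\]
An exact posterior sample obeys the same bound.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}
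The rate is $H/N$ for every $\bm C$, so spectral overlap is no statistical obstacle to recovering the map.

\subsection{Single-Emitter Model Case}
In Theorems~\ref{thm:upper} and~\ref{thm:lower} we assume that each emitter would be above the noise floor if it were alone:
\begin{equation}\label{eq:regime}
\tau\le\min_r\|\bm c_r\|.
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:mass} and \eqref{eq:regime}, \texttt{FactorTilt} with $\xi$-accurate calls satisfies
\[
\E\nn{\widehat{\bm X}-\bm X}^2\lesssim
\tau\sum_{r=1}^R\|\bm c_r\|\min\{1,\sqrt R\rho_r\}+\Lambda^2\Big(\frac HN+\bar\epsilon^2\Big).
\]
The first term is at most $\min\{\sqrt R\,\Psi,\ \tau\Lambda\}$.
\end{theorem}

\begin{theorem}\label{thm:blind}
Let Assumption~\ref{as:mass} hold, let the calls be $\xi$-accurate, and let $\bm C$ be unknown.
\begin{enumerate}
\item[(a)] If $\bm C$ is nonnegative and $\sum_r\bm c_r(k)\le P$ for all $k$, the procedure of Sec.~\ref{sec:ext} makes $NK$ calls and satisfies
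\[
K^{-1}\E\nn{\widehat{\bm X}-\bm X}^2\lesssim P\tau+P^2\big(H/N+\bar\epsilon^2\big).
\]
\item[(b)] Suppose that $\bm C\in[0,1]^{K\times R}$ has an $R\times R$ submatrix whose smallest singular value is at least $1/B$, where $R$ and $B\ge1$ are known. Then an algorithm with $n(KNB)^{O(R^2)}$ calls and operations achieves
\[
K^{-1}\E\nn{\widehat{\bm X}-\bm X}^2\lesssim R^2\Big(\bar\epsilon^2+(1+\sigma^2B^2)\frac{H+R^2\log(KNB)}{N}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}Both theorems are proved in Appendix~\ref{app:upper}.\end{IEEEproof}

\subsection{A Matching Lower Bound}
A \emph{$Q$-call algorithm} receives the measurements, $\bm C$ and all scalar parameters. It learns about $p$ through at most $Q$ adaptive calls at arbitrary $(\bm\theta,\gamma)$, and it may use unlimited randomness and computation. Each answer is $\bm D(\bm\theta,\gamma)$ plus independent noise that is uniform on $[-\xi,\xi]^n$. The errors are thus not adversarial. Since $\bm C$ is given, a DM for the PSDs would add nothing.

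\begin{theorem}\label{thm:lower}
For each $R$ there is $\kappa_R>0$ with the following property. Assume \eqref{eq:regime}, $Q\ge1$, $0<\xi\le1$, and
\begin{equation}\label{eq:range}
n\ge4000R^2H\max_r\|\bm c_r\|/\tau,\qquad Qn/\xi\le e^{\kappa_RH}.
\end{equation}
Then for every $Q$-call algorithm there is a prior $p$ with at most $e^H$ support points such that, when the SLFs are independent draws from $p$,
\[
\Pr\big(\nn{\widehat{\bm X}-\bm X}^2\ge\kappa_R\Psi\big)\ge0.99.
\]
This holds for any fixed law of the sensor cells. If $R\ge2$ and all PSDs are equal, then $\kappa_R$ can be taken to be an absolute constant.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

The proof allows stronger calls. A call may return an exact sample from $p^{\bm\theta,\gamma}$, as used in the Gibbs sampler of \cite{dig}. It may also return the noisy $p^{\bm\theta,\gamma}$-mean of any $[0,1]^n$-valued function. This covers second moments, and hence the denoiser Jacobians used by \texttt{FactorDPS}.

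Let $\mathsf{Err}_Q$ be the infimum, over $Q$-call algorithms, of the largest expected error over priors with at most $e^H$ support points. Here the SLFs are independent draws from the prior and the sensors are uniform.

\begin{corollary}\label{cor:law}
Under the conditions of Theorem~\ref{thm:lower}, let $n\ge N$, $Q\ge NR$ and $\xi^2\le H/N$. Then, up to factors that depend only on $R$,
\[
\mathsf{Err}_Q\asymp\Psi+\Lambda^2H/N.
\]
\end{corollary}

\begin{corollary}\label{cor:tv}
Let $K=1$, $R=2$ and $\bm c_1=\bm c_2=\sigma=1$. There is an absolute constant $C_0$ such that the following holds whenever $n\ge N\ge C_0H$ and $Qn/\xi\le e^{\kappa_2H}$. For every $Q$-call algorithm there is a prior under which the TV distance between the output law and the posterior, averaged over the measurements, is at least $0.98$. This is also true when every cell has exactly one sensor.
\end{corollary}
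\begin{IEEEproof}Both corollaries are proved in Appendix~\ref{app:cor}.\end{IEEEproof}

When every cell is observed, one call to an aggregated DM returns the posterior mean. The obstruction in Corollary~\ref{cor:tv} is therefore caused by factorization alone. Three special cases show how $\Psi$ behaves.

\emph{Linear independence decides the exponent.} Fix $\bm C$ and $\sigma$. If $\mathrm{rank}(\bm C)=R$, then $\bm G\preceq\tau^2(\bm C^\top\bm C)^{-1}$, so $\mathsf{Err}_Q\asymp H/N$. Otherwise $\bm G$ dominates the projector onto $\ker\bm C$, so $\mathsf{Err}_Q\asymp\sqrt{H/N}$. The corresponding sensor counts are $H/\epsilon^2$ and $H/\epsilon^4$. The second case always applies when there are more emitters than bands. By Theorem~\ref{thm:blind}, the exponents are the same for unknown PSDs.

\emph{Nearly parallel spectra.} For two unit-norm PSDs at angle $\phi\in[0,\pi/2]$, we have $\rho_r^2=\tau^2(1+\tau^2)/(\tau^4+2\tau^2+\sin^2\phi)$. Hence $\Psi\asymp\tau^2/(\tau+\sin\phi)$. Once $\sin\phi\ge\tau$, the penalty is $1/\sin\phi$, whereas linear separation pays $1/\sin^2\phi$.

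\emph{Single band.} For $R\ge2$ unit-power emitters, $\rho_r^2\ge1-1/R$. If $N\ge R^2H/\sigma^2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\mathsf{Err}_Q\asymp R\sigma\sqrt{H/N}$ with absolute constants. The sensor count is then $\Theta(R^2\sigma^2H/\epsilon^4)$, which is sharp in all four parameters.

\begin{remark}
In the hard prior, an SLF carries a \emph{key} in one part of the region and a faint, high-dimensional \emph{tag} in another. The key determines the tag through a random table. For an isolated emitter the key is visible, and the denoiser looks up the tag. Superposition conceals a constant fraction of the key. One might hope to search by the noisy tag instead. However, the prior also contains stronger \emph{decoys}, which take over any such search unless the noise level of the query is low. At low noise levels, an isotropic denoiser penalizes every wrong key coordinate heavily. No noise level avoids both effects.
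\end{remark}

\begin{remark}
Several ingredients are borrowed. Update \eqref{eq:update} is exponentiated gradient \cite{kivinen} with a quadratic correction of the kind used in $Q$-aggregation \cite{dai} and MetaGrad \cite{metagrad}. Computing linear tilts from scores is the basic tool of \cite{moitra}. Learning the gain separately follows \cite{cutkosky}. The rates $H/N$ and $\sqrt{H/N}$ are those of model selection and convex aggregation \cite{tsybakov}. A related computational gap for sparse regression, conditional and restricted to sparse outputs, appears in \cite{zwj}. Our lower bound uses a standard hybrid argument, as in \cite{bbbv}, and a weak form of a known property of random sign polytopes \cite{giann}. To our knowledge, the characterization by $\Psi$, the two-stage algorithm that attains it, and the hard prior are new.
\end{remark}

\begin{remark}
The results have limitations. Our algorithms need the denoiser to be accurate at the queried inputs, and a small training loss does not imply this. The lower bound is for black-box access and a worst-case prior, so it does not say that ray-traced SLFs are hard. For general $\bm C$, our constant $\kappa_R$ is only $R^{-O(R)}$. For unknown PSDs we determine the exponents, but not the sharp dependence on $\bm C$.
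\end{remark}

\section{Conclusion}
We characterized the accuracy of efficient radio map tensor completion from a single-emitter DM. Recovery is possible for every prior of bounded entropy, without posterior sampling. Factorization preserves the statistical rate exactly when the emitter spectra are linearly independent. Otherwise, it raises the worst-case sensor count from $H/\epsilon^2$ to $H/\epsilon^4$. Our hard prior exploits the isotropy of the diffusion noise. Whether training on single emitters with colored noise can remove the gap is an open question.

\appendices
\section{Proofs of Proposition~\ref{prop:agg} and Theorems~\ref{thm:upper}--\ref{thm:blind}}\label{app:upper}
\subsection{Two Lemmas on Tilting}
We allow vector-valued maps in order to cover Proposition~\ref{prop:agg}. Let $\mathbb K\subset\mathbb R^k$ be compact and convex with diameter at most $1$, and let $p$ be a law on $\mathbb K^n$. Put $q_1=p$ and
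\[
q_{t+1}(d\bm s)\propto q_t(d\bm s)\exp\Big(-\eta\,\bm g_t^\top\bm s(i_t)-\frac{\eta\lambda}2\nn{\bm s-\bm z_t}^2\Big),\qquad \bm g_t=\bm b_t(i_t)+\bm\zeta_t.
\]
Here $\bm z_t\in\mathbb K^n$ and the bounded array $\bm b_t\in\mathbb R^{n\times k}$ are determined by the past. Given the past, $i_t$ is uniform. Given the past and $i_t$, the noise satisfies $\E e^{\bm a^\top\bm\zeta_t}\le e^{v^2\|\bm a\|^2/2}$ for all $\bm a$. Let $\bm m_t$ be the mean of $q_t$.

\begin{lemma}\label{lem:regret}
Suppose $\eta v\le1/4$ and $\lambda\ge6\eta v^2$. For every law $q$ on $\mathbb K^n$ with mean $\bar{\bm q}$,
\[
\sum_{t\le T}\E\ip{\bm b_t}{\bm m_t-\bar{\bm q}}\le\frac{\KL(q\|p)}\eta+\sum_{t\le T}\E\Big[\frac\lambda2\E_q\nn{\bm s-\bm z_t}^2+\frac{3\eta}8\nn{\bm b_t}^2\Big].
\]
\end{lemma}
\begin{IEEEproof}
Let $\bm\Delta=\bm s-\bm m_t$ and $\ell_t(\bm s)=\bm g_t^\top\bm\Delta(i_t)+\frac\lambda2\nn{\bm s-\bm z_t}^2$, so that $q_{t+1}\propto q_te^{-\eta\ell_t}$. Telescoping and the Gibbs variational inequality give
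\[
-\sum_t\E_q\ell_t\le\frac{\KL(q\|p)}\eta+\frac1\eta\sum_t\log\E_{q_t}e^{-\eta\ell_t}.
\]
Given the past, $-\E_q\ell_t$ has mean $\ip{\bm b_t}{\bm m_t-\bar{\bm q}}-\frac\lambda2\E_q\nn{\bm s-\bm z_t}^2$. It remains to show that $\log\E_{q_t}e^{-\eta\ell_t}$ has conditional mean at most $\frac38\eta^2\nn{\bm b_t}^2$. By H\"older's inequality, three times this logarithm is at most
\[
\log\E_{q_t}e^{-3\eta\bm b_t(i_t)^\top\bm\Delta(i_t)}
+\log\E_{q_t}e^{-3\eta\bm\zeta_t^\top\bm\Delta(i_t)}
+\log\E_{q_t}e^{-\frac32\eta\lambda\nn{\bm s-\bm z_t}^2}.
\]
By Hoeffding's lemma, the first term is at most $\frac98\eta^2\|\bm b_t(i_t)\|^2$, whose mean is $\frac98\eta^2\nn{\bm b_t}^2$.

Put $a=\frac92\eta^2v^2\le\frac9{32}$ and $U=\E_{q_t}\nn{\bm\Delta}^2$. We use $\log\E e^{xY}\le(e^x-1)\E Y$, valid for $Y\in[0,1]$ and real $x$. By Jensen's inequality, the mean of the second term over $\bm\zeta_t$ is at most $\log\E_{q_t}e^{a\|\bm\Delta(i_t)\|^2}$. Averaging over $i_t$ bounds it by $(e^a-1)U$. Since $\frac32\eta\lambda\ge2a$ and $\E_{q_t}\nn{\bm s-\bm z_t}^2\ge U$, the third term is at most $(e^{-2a}-1)U$. The convex function $e^a+e^{-2a}$ is at most $2$ at both ends of $[0,\frac9{32}]$. Hence these two bounds have a nonpositive sum.
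\end{IEEEproof}

\begin{lemma}\label{lem:single}
Run \texttt{Single} on $T$ samples of a fixed $\bm f\in\mathbb R^{n\times k}$ with noise level $v$. For every $\beta\ge0$, its output $\widehat{\bm f}$ satisfies
\[
\E\nn{\widehat{\bm f}-\bm f}^2\le7(\beta+\xi)^2+\frac{12(1+4v^2)}T\log\frac1{p(\mathbb B(\bm f,\beta))}.
\]
\end{lemma}
\begin{IEEEproof}
The parameters meet the conditions of Lemma~\ref{lem:regret}. Apply it with $\bm b_t=\widehat{\bm m}_t-\bm f$ and $q=p(\cdot\mid\mathbb B(\bm f,\beta))$, so that $\KL(q\|p)=-\log p(\mathbb B(\bm f,\beta))$. Write $x=\nn{\bm b_t}$ and $u=\beta+\xi$. Then $\ip{\bm b_t}{\bm m_t-\bar{\bm q}}\ge x^2-ux$ and $\E_q\nn{\bm s-\widehat{\bm m}_t}^2\le(x+u)^2$. Also $3\eta/8\le1/8$, and
\[
x^2-ux-\tfrac14(x+u)^2-\tfrac18x^2\ge\tfrac14x^2-\tfrac74u^2.
\]
Thus $T^{-1}\sum_t\E\nn{\bm b_t}^2\le7u^2+4\KL(q\|p)/(\eta T)$. The claim follows by convexity of the squared norm.
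\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:agg}}
The fibers of $\bm X/\Lambda$ lie in $\Lambda^{-1}\bm C[0,1]^R$, a convex set of diameter at most $1$. The law of $\bm X/\Lambda$ gives mass at least $\prod_rp(\mathbb B(\bm s_r,\epsilon_0))$ to the ball of radius $\epsilon_0$ around the true value. Apply Lemma~\ref{lem:single} with $v=\sigma/\Lambda$, average over the SLFs, and multiply by $\Lambda^2$. A posterior sample has twice the expected error of the posterior mean, which is the optimal estimator. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}
Since $\bm G_{rr}\ge1/(\bm G^{-1})_{rr}$, condition \eqref{eq:regime} gives
\begin{equation}\label{eq:rho}
\tau/(\sqrt2\|\bm c_r\|)\le\rho_r\le1.
\end{equation}

\emph{Stage 1.} The definitions give $\bm C^\top\bm h_r=\bm e_r-\bm G\bm e_r$ and $\|\bm G\bm e_r\|^2+\tau^2\|\bm h_r\|^2=\rho_r^2$. Hence $\bm f_r=\bm X\bm h_r$ satisfies $\nn{\bm f_r-\bm s_r}\le\|\bm G\bm e_r\|_1\le\sqrt R\rho_r$. It is observed at a noise level with $v^2\le\rho_r^2N/H$. Apply Lemma~\ref{lem:single} with $\beta=\sqrt R\rho_r+\epsilon_0$ and average over the SLFs. Since also $\nn{\bm z_r-\bm s_r}\le1$, we obtain
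\begin{equation}\label{eq:anchor}
\E\nn{\bm z_r-\bm s_r}^2\lesssim a_r^2+\bar\epsilon^2.
\end{equation}

\emph{Stage 2.} Condition on the SLFs and on Stage 1. Apply Lemma~\ref{lem:regret} to emitter $r$ with
\[
\bm b_{r,t}=(\widehat{\bm X}_t-\bm X)\bm c_r,\qquad v=\sigma\|\bm c_r\|,\qquad q=q^{(r)}:=p(\cdot\mid\mathbb B(\bm s_r,\epsilon_0)).
\]
The condition $\eta_rv\le1/4$ holds because $a_r\ge\sqrt{H/N}$. Put $E_t=\nn{\widehat{\bm X}_t-\bm X}$. Then $\nn{\bm b_{r,t}}\le\|\bm c_r\|E_t$ and $\sum_r\ip{\bm b_{r,t}}{\widehat{\bm m}_{r,t}-\bm s_r}=E_t^2$. Therefore
\[
\sum_r\ip{\bm b_{r,t}}{\bm m_{r,t}-\bar{\bm q}^{(r)}}\ge E_t^2-\Lambda\bar\epsilon E_t\ge\tfrac78E_t^2-2\Lambda^2\bar\epsilon^2,
\qquad
\sum_r\eta_r\nn{\bm b_{r,t}}^2\le E_t^2.
\]
Sum the $R$ inequalities of the lemma and remove the conditioning. With $T=N/2$,
\[
\frac1{2T}\sum_t\E E_t^2\le2\Lambda^2\bar\epsilon^2+\sum_r\Big[\frac H{\eta_rT}+3\eta_r\sigma^2\|\bm c_r\|^2\,\E\big(\nn{\bm z_r-\bm s_r}+\epsilon_0\big)^2\Big].
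\]
Here $H/(\eta_rN)=\|\bm c_r\|(\Lambda H/N+4a_r\tau)$. Also $\eta_r\sigma^2\|\bm c_r\|^2\le\tau\|\bm c_r\|/(4a_r)\le\|\bm c_r\|^2$, by $a_r\ge\rho_r$ and \eqref{eq:rho}. With \eqref{eq:anchor} and convexity, this gives
\[
\E\nn{\widehat{\bm X}-\bm X}^2\lesssim\tau\sum_r\|\bm c_r\|a_r+\Lambda^2(H/N+\bar\epsilon^2).
\]
The term $\sqrt{H/N}$ in $a_r$ contributes at most $\tau\Lambda\sqrt{H/N}\le\tau^2+\Lambda^2H/N$. Finally, $\tau^2\le\sqrt2\,\tau\|\bm c_1\|\rho_1$ by \eqref{eq:rho}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:blind}}
(a) Condition on the SLFs. Write one band as $\bm x=A\sum_r\pi_r\bm s_r$, with $A\in[0,P]$ and probability weights $\pi_r$. Put $\bm b_t=A_t\widehat{\bm m}_t-\bm x$. Clipping does not increase the distance to $A$. Expanding $(A_{t+1}-A)^2$ and telescoping therefore gives
\[
\sum_tg_t\widehat{\bm m}_t(i_t)(A_t-A)\le\frac P\eta+\frac{P\eta}4\sum_tg_t^2.
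\]
Take expectations. Also apply Lemma~\ref{lem:regret} to $q=\sum_r\pi_rq^{(r)}$ and multiply by $A$. Since $P\eta\le1$, we get
\begin{align*}
\sum_t\E\ip{\bm b_t}{(A_t-A)\widehat{\bm m}_t}&\le\frac P\eta+\frac14P\eta\sigma^2N+\frac14\sum_t\E\nn{\bm b_t}^2,\\
\sum_t\E\ip{\bm b_t}{A(\bm m_t-\bar{\bm q})}&\le\frac{P\,\KL(q\|p)}\eta+3P\eta\sigma^2N+\frac38\sum_t\E\nn{\bm b_t}^2.
\end{align*}
The two inner products sum to at least $\nn{\bm b_t}^2-P\bar\epsilon\nn{\bm b_t}\ge\frac78\nn{\bm b_t}^2-2P^2\bar\epsilon^2$. By convexity, $\KL(q\|p)$ has mean at most $H$ over the SLFs. Hence
\[
\frac1N\sum_t\E\nn{\bm b_t}^2\lesssim P^2\bar\epsilon^2+\frac{PH}{\eta N}+P\eta\sigma^2\lesssim P\tau+P^2(H/N+\bar\epsilon^2).
\]
Averaging the iterates proves (a).

(b) Consider all $\bm h\in(R^2N)^{-1}\mathbb Z^K$ with at most $R$ nonzero entries and $\|\bm h\|\le B$. Their number is $M\le(3KR^2NB)^R$. For each one, run \texttt{Single} on $(i_t,\bm h^\top\bm y_t)_{t\le N/2}$ with $v=\sigma B$, and call the output $\bm z_{\bm h}$.

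For each $r$, the invertible submatrix yields an $R$-sparse solution of $\bm C^\top\bm h=\bm e_r$ with norm at most $B$. Round it toward zero to get a grid vector $\bm h_r$. The entries of $\bm X$ lie in $[0,R]$, so $\nn{\bm X\bm h_r-\bm s_r}\le1/N$. Lemma~\ref{lem:single} gives
\[
\E\nn{\bm z_{\bm h_r}-\bm s_r}^2\lesssim\bar\epsilon^2+(1+\sigma^2B^2)H/N.
\]

Now list all maps $R^{-1}\sum_{r\le R}u_r\bm z_{\bm h'_r}$ with grid vectors $\bm h'_r$ and $u_r\in\{0,1/N,\dots,1\}$. There are at most $(2NM)^R$ of them. The denoiser of the uniform law on this list is computed by enumeration. For each band $k$, run \texttt{Single} with this denoiser on $(i_t,\bm y_t(k)/R)_{t>N/2}$, and multiply the output by $R$. Conditionally on the SLFs and the first half of the data, Lemma~\ref{lem:single} applies with $v=\sigma/R$, with $\beta=1/N+R^{-1}\sum_r\nn{\bm z_{\bm h_r}-\bm s_r}$, and with ball mass at least $(2NM)^{-R}$. As $R\le K$, this gives the stated bound. \hfill$\blacksquare$

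\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Parameters}
Let $R_0=2$ if $R\ge2$ and all PSDs are equal, and let $R_0=R$ otherwise. Set
\[
\alpha=(4R_0)^{-R_0},\qquad\beta=\alpha/10,\qquad m=\Big\lfloor\frac H{5+\log(2R_0+1)}\Big\rfloor.
\]
We take $\kappa=\kappa_R$ small in terms of $R_0$ only. Since $2\le n\le e^{\kappa H}$, this makes $H$ and $m$ as large as we need, and it ensures $n\le e^{m/10}$.

We choose a gap $\rho\in(0,1]$, a symmetric alphabet $\mathbb A\subset[-1,1]\setminus\{0\}$ with $|\mathbb A|\le2R_0$, and sets of emitters $\mathbb T\subseteq\mathbb D\subseteq[R]$. All PSDs in $\mathbb T$ have the same norm $\bar c$. Each $r\in\mathbb D$ has a vector $\bm\nu\in(\mathbb A\cup\{0\})^R$ with at most $R_0$ nonzero entries such that
\begin{equation}\label{eq:nu}
|\nu_r|\ge\rho,\qquad|\nu_{r'}|<\rho\ \text{ for all }r'\notin\mathbb D,\qquad N\|\bm C\bm\nu\|^2\le\beta m\sigma^2.
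\end{equation}

For equal PSDs and $R\ge2$, take $\rho=1$, $\mathbb A=\{\pm1\}$, $\mathbb T=\mathbb D=[R]$, and $\bm\nu=\bm e_r-\bm e_{r'}$ for any $r'\ne r$.

Otherwise, let $r^*$ maximize $\|\bm c_r\|\rho_r$, put $\varsigma=\sqrt{\beta m/H}$, and take
\[
\bm\nu=\varsigma\,\bm G\bm e_{r^*}/\rho_{r^*},\qquad\rho=\nu_{r^*}=\varsigma\rho_{r^*},\qquad\mathbb T=\{r^*\},\qquad\mathbb D=\{r:|\nu_r|\ge\rho\}.
\]
Let $\mathbb A$ consist of the nonzero numbers $\pm\nu_r$. The identity $\|\bm\nu\|^2+\|\bm C\bm\nu\|^2/\tau^2=\varsigma^2$ shows that $\mathbb A\subset[-1,1]$ and that \eqref{eq:nu} holds.

In both cases, by \eqref{eq:regime} and \eqref{eq:rho}, there is $\kappa'>0$ depending only on $R_0$ with
\begin{equation}\label{eq:scale}
\rho\bar c/\tau\ge\kappa',\qquad|\mathbb T|\,\tau\rho\bar c\ge\kappa'\Psi.
\end{equation}
Finally, set
\[
b=\lceil\rho\bar c/\tau\rceil,\qquad d=mb,\qquad\delta=\frac{\beta\rho}{20\sqrt b},\qquad\pi_0=\frac1{1000R},
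\]
and let $L$ be the power of two in $[500R^2,1000R^2)$. As $b\le2\bar c/\tau$, condition \eqref{eq:range} gives $n\ge2dL$.

\subsection{The Hard Prior}
\begin{lemma}\label{lem:decoy}
There is a set $\mathbb W\subseteq\{\pm1\}^d$ with $|\mathbb W|\le e^{3m}$ such that $\max_{\bm f\in\mathbb W}\bm\vartheta^\top\bm f\ge\|\bm\vartheta\|_1/(2\sqrt b)$ for all $\bm\vartheta\in\mathbb R^d$.
\end{lemma}
\begin{IEEEproof}
Split the coordinates into $m$ groups of size $b$, and let $\bm f$ be a uniform sign vector. The inner product $Z_j=\bm\vartheta_j^\top\bm f_j$ on group $j$ is symmetric and has $\E Z_j^4\le3(\E Z_j^2)^2$. By the Paley--Zygmund inequality, $Z_j\ge\|\bm\vartheta_j\|/2\ge\|\bm\vartheta_j\|_1/(2\sqrt b)$ with probability at least $3/32$. Thus the required inequality holds on a fraction at least $(3/32)^m$ of the cube, and this part of the cube is cut out by a halfspace. For $d\ge2$, halfspaces cut out at most $2^{d^2}$ subsets of the cube \cite{cover}. By a union bound, $\lceil d^2(32/3)^m\rceil$ independent uniform points meet all the relevant subsets with positive probability. This number is at most $e^{3m}$, since $d\le e^{m/10}$.
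\end{IEEEproof}

Let $n_1=dL\lfloor n/(2dL)\rfloor\in[n/4,n/2]$. Divide $n_1$ cells into $m$ equal \emph{key blocks}. Divide another $n_1$ cells into equal blocks indexed by $(k,l)\in[d]\times[L]$. Let $\chi_1,\dots,\chi_L\in\{\pm1\}^L$ be the rows of a Hadamard matrix. A key $\bm u\in[-1,1]^m$, a code $a\in[L]$ and a payload $\bm v\in[-1,1]^d$ define the SLF
\[
\bm s(i)=\begin{cases}(1+u_j)/2,&i\text{ in key block }j,\\(1+v_k\chi_a(l))/2,&i\text{ in block }(k,l),\\1/2,&\text{otherwise.}\end{cases}
\]
The \emph{pattern} $\omega(\bm u)\in\{-1,0,1\}^m$ has $j$th entry $\mathrm{sign}(u_j)$ if $|u_j|\ge\rho$, and $0$ otherwise.

For a table $V:\{-1,0,1\}^m\to\{\pm1\}^d$, define the prior $p_V$ by the following independent choices. Each $u_j$ is $0$ with probability $1/2$ and is otherwise uniform on $\mathbb A$. The code is uniform on $[L]$, and $\bm f$ is uniform on $\mathbb W$. The payload is
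\[
\bm v=\begin{cases}\delta V(\omega(\bm u))&\text{with probability }1-2\pi_0\quad\text{(tagged type)},\\\bm 0&\text{with probability }\pi_0\quad\text{(blank type)},\\\rho\bm f&\text{with probability }\pi_0\quad\text{(decoy type)}.\end{cases}
\]
The support has at most $(2R_0+1)^mL(|\mathbb W|+2)\le e^H$ points.

\subsection{A Query That Misses a Key Cannot See Its Tag}
For any query $(\bm\theta,\gamma)$, the tilting factor in \eqref{eq:tilt} is proportional to
\[
\prod_{j=1}^me^{h_ju_j-\Gamma u_j^2/m}\cdot\varphi_a(\bm v),\qquad\varphi_a(\bm v)=e^{\bm\vartheta_a^\top\bm v-\Gamma\|\bm v\|^2/d}.
\]
Here $\Gamma=\gamma n_1/8\ge0$, and $h_j\in\mathbb R$ and $\bm\vartheta_a\in\mathbb R^d$ depend only on the query. Call coordinate $j$ \emph{wrong} for a pattern $\omega$ if $\omega_j\ne0$ and $h_j\omega_j\le0$. The query \emph{misses} $\omega$ if at least $\beta m$ coordinates are wrong.

\begin{lemma}\label{lem:hide}
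Suppose a query misses $\omega$. For every table $V$, the tilted probability that the type is tagged and the pattern is $\omega$ is at most $\pi_0^{-1}e^{-\beta m/3}$.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be the law of the pattern when the key is tilted by the first factor alone. It is a product law. At a wrong coordinate $j$, the letters with pattern entry $\omega_j$ have total prior mass at most $1/4$ and weight at most $e^{-\Gamma\rho^2/m}$. The letter $0$ has mass $1/2$ and weight $1$. Hence
\begin{equation}\label{eq:keymass}
\mu(\omega)\le2^{-\beta m}e^{-\beta\Gamma\rho^2}.
\end{equation}
Keep only the blank and decoy types in the normalizing constant. The probability in question is then at most
\begin{equation}\label{eq:ratio}
\frac{\mu(\omega)\sum_a\varphi_a(\delta V(\omega))}{\pi_0\sum_a\big(1+\E_{\bm f}\varphi_a(\rho\bm f)\big)}.
\end{equation}
We have $\varphi_a(\delta V(\omega))\le e^{\delta\|\bm\vartheta_a\|_1}$. Lemma~\ref{lem:decoy} and the choice of $\delta$ give
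\[
\E_{\bm f}\varphi_a(\rho\bm f)\ge\exp\big(-3m-\Gamma\rho^2+10\beta^{-1}\delta\|\bm\vartheta_a\|_1\big).
\]
Since $1+x\ge x^{\beta/10}$ for all $x\ge0$, it follows that for every $a$,
\[
\varphi_a(\delta V(\omega))\le e^{\beta(3m+\Gamma\rho^2)/10}\big(1+\E_{\bm f}\varphi_a(\rho\bm f)\big).
\]
Insert this and \eqref{eq:keymass} into \eqref{eq:ratio}. The net coefficient of $\Gamma$ in the exponent is negative, and $\log2-0.3>1/3$.
\end{IEEEproof}

\subsection{Reduction to Independent Tags}
In the \emph{real experiment}, $V$ is a uniformly random table, the SLFs are independent draws from $p_V$, and calls are answered for $p_V$. It suffices to prove the probability bound in this experiment, because it then holds for some fixed table.

In the \emph{ideal experiment}, calls are answered for $p_{V_0}$ with a uniformly random table $V_0$. Keys $\bm u_r$, codes $a_r$, types and decoy vectors are drawn as before. Put $\omega_r=\omega(\bm u_r)$. A tagged emitter has payload $\delta\bm t_r$. For $r\notin\mathbb D$ we set $\bm t_r=V_0(\omega_r)$. For $r\in\mathbb D$, the tag $\bm t_r$ is a fresh uniform sign vector.

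\begin{lemma}\label{lem:miss}
In the ideal experiment, with probability at least $1-QRe^{-\beta m/2}$, every query misses $\omega_r$ for every $r\in\mathbb D$.
\end{lemma}
\begin{IEEEproof}
Fix $r\in\mathbb D$, its vector $\bm\nu$, and the index of one query. Let $\mathbb J$ be the set of $j\in[m]$ for which there is a sign $\zeta_j$ with $\bm u_{r'}(j)=\zeta_j\nu_{r'}$ for all $r'$ in the support of $\bm\nu$. Each $j$ belongs to $\mathbb J$ independently, with probability at least $\alpha$.

Let $\mathcal G$ consist of $\mathbb J$, all key letters other than these $\zeta_j\nu_{r'}$, the codes, types, decoy vectors and fresh tags, the table $V_0$, and the sensor cells. Given $\mathcal G$, the signs $\zeta_j$ are independent and uniform, because $\mathbb A$ is symmetric. By \eqref{eq:nu}, the patterns of emitters outside $\mathbb D$ do not depend on these signs. Hence all payloads are determined by $\mathcal G$. The signs affect the algorithm only by adding $\frac12\zeta_j\bm C\bm\nu$ to the measurements in key block $j\in\mathbb J$.

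Let $\Pr_*$ denote the experiment with these additive terms removed. Under $\Pr_*$, the query is independent of the signs given $\mathcal G$. For $j\in\mathbb J$, the $j$th entry of $\omega_r$ is $\zeta_j\,\mathrm{sign}(\nu_r)$. So, given $\mathcal G$ and the query, the coordinates in $\mathbb J$ are wrong independently, each with probability at least $1/2$. The number $Y$ of wrong coordinates thus satisfies
\[
\E_*e^{-Y}\le\E\Big(\frac{1+e^{-1}}2\Big)^{|\mathbb J|}\le(1-0.3\alpha)^m\le e^{-3\beta m}.
\]
Hence $\Pr_*(Y<\beta m)\le e^{-2\beta m}$. The likelihood ratio of the ideal experiment with respect to $\Pr_*$ is that of a Gaussian shift. By \eqref{eq:nu}, its second moment is at most $\exp(N\|\bm C\bm\nu\|^2/(4\sigma^2))\le e^{\beta m/4}$. The Cauchy--Schwarz inequality gives $\Pr(Y<\beta m)\le e^{\beta m/8-\beta m}\le e^{-\beta m/2}$. A union bound completes the proof.
\end{IEEEproof}

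We now couple the two experiments. No value of a pattern entry has probability above $1-\alpha$. So $\omega_1,\dots,\omega_R$ are distinct except with probability $R^2e^{-\alpha m}$. When they are distinct, form $V$ from $V_0$ by setting $V(\omega_r)=\bm t_r$ for $r\in\mathbb D$. Given the keys, codes, types and decoy vectors, this table is uniform, and every tagged emitter has payload $\delta V(\omega_r)$. Answering calls for $p_V$, with the same map and measurements, therefore realizes the real experiment on this event.

Consider a query that misses all $\omega_r$ with $r\in\mathbb D$. The constructions of $p_V$ and $p_{V_0}$ differ only on the tagged type with one of these patterns. Conditioned on the complement of that event, the two tilted laws coincide. By Lemma~\ref{lem:hide}, applied to both tables, they are within
\[
\varepsilon_1=R\pi_0^{-1}e^{-\beta m/3}
\]
in TV. Their means then differ by at most $\varepsilon_1$ per entry, so the noisy answers are within $n\varepsilon_1/\xi$ in TV. The same bound holds for the stronger calls described after Theorem~\ref{thm:lower}.

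Run the algorithm with the same coins in both experiments, and couple the answers maximally while the transcripts agree. By Lemma~\ref{lem:miss}, the pairs $(\bm X,\widehat{\bm X})$ in the two experiments differ with probability at most
\begin{equation}\label{eq:couple}
R^2e^{-\alpha m}+QRe^{-\beta m/2}+\frac{Qn\varepsilon_1}\xi\le3e^{2\kappa H-\beta m/3}\le0.001.
\end{equation}
Here we used $1000R^2\le n$, condition \eqref{eq:range}, and the smallness of $\kappa$.

\subsection{Independent Tags Cannot Be Estimated}
We work in the ideal experiment. With probability at least $1-2R\pi_0-R^2/(2L)\ge0.997$, all emitters are tagged and their codes are distinct. On this event, condition on everything except the tags $\bm t_r$ for $r\in\mathbb T$, the measurement and answer noise, and the coins of the algorithm. Then
\[
\bm X=\bm X_0+\frac\delta2\sum_{r\in\mathbb T}\sum_{k\in[d]}\bm t_r(k)\bm E_{rk}.
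\]
Here $\bm X_0$ is fixed, and $\bm E_{rk}(i)=\chi_{a_r}(l)\bm c_r$ if $i$ lies in a block $(k,l)$, with $\bm E_{rk}(i)=\bm 0$ otherwise. Since the codes are distinct, the $\bm E_{rk}$ are mutually orthogonal. Also $\nn{\bm E_{rk}}^2\ge\bar c^2/(4d)$.

Guess $\bm t_r(k)$ by the sign of $\ip{\widehat{\bm X}-\bm X_0}{\bm E_{rk}}$, breaking ties by $+1$. Let $\mathcal S$ be the event that fewer than a quarter of the $|\mathbb T|d$ guesses are incorrect. By orthogonality, each incorrect guess contributes at least $\frac{\delta^2}4\cdot\frac{\bar c^2}{4d}$ to the error. Outside $\mathcal S$ we therefore have
\begin{equation}\label{eq:err}
\nn{\widehat{\bm X}-\bm X}^2\ge\frac{|\mathbb T|\bar c^2\delta^2}{64}=\frac{\beta^2|\mathbb T|\rho^2\bar c^2}{25600\,b}\ge\kappa\Psi.
\end{equation}
The last step uses \eqref{eq:scale}, which in particular gives $b\le(1+1/\kappa')\rho\bar c/\tau$.

To bound $\Pr(\mathcal S)$, compare with the law $\Pr_0$ in which the sensors measure $\bm X_0$. Under $\Pr_0$ the guesses are independent of the tags, so Hoeffding's inequality gives $\Pr_0(\mathcal S)\le e^{-|\mathbb T|d/8}$. The tags are independent and centered, so $\E\|\bm X(i)-\bm X_0(i)\|^2\le|\mathbb T|\bar c^2\delta^2/4$ at every cell. Hence $\KL(\Pr\|\Pr_0)\le N|\mathbb T|\bar c^2\delta^2/(8\sigma^2)$. The data-processing inequality for the indicator of $\mathcal S$ yields
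\[
\Pr(\mathcal S)\le\frac{\KL(\Pr\|\Pr_0)+\log2}{|\mathbb T|d/8}
\le\frac{N\bar c^2\delta^2}{\sigma^2d}+\frac6d
\le\frac{\beta^2H}{400m}+\frac6m\le0.002.
\]
The third inequality uses $N/\sigma^2=H/\tau^2$ and $b\ge\rho\bar c/\tau$. Thus \eqref{eq:err} holds with probability at least $0.995$ in the ideal experiment. By \eqref{eq:couple}, it holds with probability at least $0.99$ in the real one. All constants depend only on $R_0$, which also proves the claim for equal PSDs. \hfill$\blacksquare$

\section{Proofs of Corollaries~\ref{cor:law} and~\ref{cor:tv}}\label{app:cor}
\emph{Corollary~\ref{cor:law}.} The upper bound is Theorem~\ref{thm:upper} with $\epsilon_0=0$. Theorem~\ref{thm:lower} gives $\mathsf{Err}_Q\ge0.99\kappa_R\Psi$. For the other term, take $\lfloor H\rfloor$ disjoint blocks of $\lfloor n/N\rfloor$ cells each. Let the SLF equal an independent fair bit on each block and $0$ elsewhere. A block receives no sensor with probability at least $(1-1/N)^N\ge1/4$. In that case, any estimator has expected squared error at least $\sum_r\|\bm c_r\|^2/4\ge\Lambda^2/(4R)$ on each of its cells. Hence $\mathsf{Err}_Q\gtrsim\Lambda^2H/(RN)$. \hfill$\blacksquare$

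\smallskip
\emph{Corollary~\ref{cor:tv}.} For large $C_0$, the conditions of Theorem~\ref{thm:lower} hold, and $\Psi\ge\sqrt{H/N}$. Take the prior given by that theorem, and let $\widetilde{\bm X}$ be a posterior sample. We claim that $\E\nn{\widetilde{\bm X}-\bm X}^2\lesssim H/N$.

For uniform sensors, this is Proposition~\ref{prop:agg}. With one sensor per cell, let $\bm X'$ be the least-squares fit among the at most $e^{2H}$ possible maps, and let $\bm w\in\mathbb R^n$ be the noise. Then $\|\bm X'-\bm X\|^2\le2\bm w^\top(\bm X'-\bm X)$. So $\|\bm X'-\bm X\|^2$ is at most four times the largest of $e^{2H}$ squared standard normal variables, and this has mean $O(H)$. The expected error of $\widetilde{\bm X}$ is at most twice that of $\bm X'$, which proves the claim.

By Markov's inequality, $\nn{\widetilde{\bm X}-\bm X}^2\ge\kappa_2\Psi$ has probability $O(\sqrt{H/N})$, which is at most $0.01$ for large $C_0$. The same event for $\widehat{\bm X}$ has probability at least $0.99$. Given the measurements, both $\widehat{\bm X}$ and $\widetilde{\bm X}$ are independent of $\bm X$. The difference of the two probabilities is therefore at most the average TV distance between their conditional laws. By data processing, the bound also holds for samplers of the latent factors. \hfill$\blacksquare$

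\end{document}
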